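# EXACT RECOVERY OF MONOTONE MOTION BLURS BY TOTAL VARIATION BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Wong proved that alternating minimization for blind deconvolution, with $H^1$ penalties on the image and the blur, never corrects the phase of its initial guess. They observed that total variation (TV) penalties do recover a motion blur, and left this unexplained. We prove that the TV model has the right global minimizers for one-sided monotone blurs, which include uniform motion. Our signals are one-dimensional and periodic. Their increments are independent Gaussian scale mixtures with exponential tails, and vanish with positive probability. The blur is sought among all kernels of length $K$, and the signal length must exceed a large fixed power of $K$ and of the model parameters. With high probability, recovery up to shift and scale is exact for exact data and stable under noise. The density of edges may be arbitrarily close to one, and the blur need not be invertible. For invertible blurs, alternating minimization started near the truth attains the same accuracy. For continuous two-dimensional cartoon images in general position and exact data, we also prove recovery of a straight monotone motion of unknown direction, length and profile.

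## 1. Introduction and summary

A blurred and noisy image is modelled as $z=h^\dagger\star u^\dagger+\eta$. In blind deconvolution both the image $u^\dagger$ and the blur $h^\dagger$ are unknown. You and Kaveh [17] and Chan and Wong [3] proposed to minimize

$$f(u,h)=\|h\star u-z\|_2^2+\alpha_1r(u)+\alpha_2r(h)\tag{1}$$

by alternating minimization (AM). For $r=H^1$, Chan and Wong [4] found the limit of AM in closed form. It keeps the phase of the initial guess, and it makes the magnitude spectra of $u$ and $h$ proportional. For $r=TV$, their one-dimensional experiment with a motion blur recovered magnitude and phase almost exactly, but they had no analysis of this case.

Later work suggested that the model could not be the reason. If $h$ is nonnegative, has unit mass and is not penalized, then the no-blur pair costs no more than the true pair [2, 11, 13]. Success in practice has been attributed instead to marginalization over $u$ [11], to delayed normalization [13], to a Euclidean norm on the kernel [9], or to favourable local minima [12].

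We show that for motion blur the original model, with TV on *both* factors, is correct. Since $h$ is not normalized in (1), optimizing the relative scale turns the two penalties into a multiple of $\sqrt{TV(u)TV(h)}$. We prove the following about this product.

1. For long random one-dimensional signals with any density of jumps below one, and for every monotone blur, the true pair minimizes the product among all factorizations with a short kernel. The minimum is unique up to shift and scale, and it is sharp (Theorem 3.1). Exact and stable recovery follow (Corollary 3.2).
2. If the blur is also invertible, AM corrects every sufficiently small error in the initial kernel, including errors of phase, down to the level set by the noise and the regularization (Theorem 3.3).
3. For two-dimensional cartoons in general position, with isotropic TV on the image and TV along the line of motion on the blur, exact data give exact recovery with no bound on the blur length (Theorem 4.1).

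The idea behind the first result is a determinant inequality. Let $\mathcal M(h)=\exp\big(\frac1{2\pi}\int_0^{2\pi}\log|\hat h|\big)$ be the Mahler measure of $h$, which is the determinant per sample of convolution by $h$. Inequalities of Schinzel [15] and Dobrowolski [6] give

$$\mathcal M(h)\le \tfrac12TV(h).$$

Equality holds for monotone kernels by the Eneström–Kakeya theorem. Now $\mathcal M(h)$ is the Jacobian factor that marginalization over $u$ supplies and that joint minimization omits. So the penalty $TV(h)$ is a convex majorant of the missing factor, and it is tight at motion blurs.

The closest guarantees that we know concern other objectives. Kuo, Zhang, Lau and Wright [10] give an algorithm for shift-incoherent kernels of length $K$ when the density of spikes is at most about $K^{-1/2}$. Sun and Donoho [16] allow higher densities, but need an invertible filter and an initial approximation to it. Theorem 3.1 needs no incoherence, invertibility or initial guess, and its density does not decrease with $K$. Perrone and Favaro [13] prove that a projected variant of AM recovers a three-pixel blur of a single step. Monotone kernels have minimum phase, so predictive deconvolution [14] can estimate them if this is known in advance. The model (1) is given no such information.

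In §2 we describe the discrete problem. The one-dimensional results are in §3 and the two-dimensional result is in §4. Theorem 3.1 is proved in the appendix.

## 2. Discretization and signal model

As in [4], we use periodic boundary conditions. Signals live on $\mathbb Z_n$, and $\delta$ is the unit impulse. We write

$$\tau_jg=g(\cdot-j),\qquad \check g=g(-\,\cdot),\qquad Dg=g-\tau_1g,\qquad TV(g)=\|Dg\|_1.$$

Sequences with short support are regarded as living on either $\mathbb Z$ or $\mathbb Z_n$. From now on $r=TV$ in (1).

Fix $K\ge2$. Let $\mathcal H_K$ be the set of all real kernels supported on $K$ consecutive points. No sign, symmetry or normalization is imposed on them. We call $h^\dagger$ *monotone* if it vanishes outside $\{0,\dots,K-1\}$ and

$$1=h^\dagger(0)\ge h^\dagger(1)\ge\dots\ge h^\dagger(K-1)\ge0 .$$

This includes uniform motion of every length $L\le K$. Shifts, multiples and mirror images of such kernels are covered by symmetry. For a monotone kernel,

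$$\nu^\dagger:=Dh^\dagger=\delta-p,\qquad TV(h^\dagger)=2,$$

where $p$ is a probability vector on $\{1,\dots,K\}$.

Let $\xi=\omega G$, where $G$ is standard normal and $\omega\ge0$ is independent of $G$. We assume that

$$\theta=\mathbb P(\xi\ne0)\in(0,1),\qquad \mathbb E e^{|\xi|}\le2 .$$

After a choice of intensity unit, this covers Bernoulli–Gaussian and Bernoulli–Laplace increments. Let $\xi(i)$, $i\in\mathbb Z_n$, be independent copies of $\xi$. The true signal is any $u^\dagger$ whose gradient $X=Du^\dagger$ satisfies $X(i)=\xi(i)$ for $i\neq0$. The jump $X(0)$ closes the period. Put

$$z^\dagger=h^\dagger\star u^\dagger,\qquad a=\mathbb E|\xi|\le\log2,\qquad B=\Big\lceil\frac{K\log n}{a(1-\theta)}\Big\rceil .$$

We measure errors modulo shift and scale:

$$d(u,h)=\inf_{c\ne0,\;j}\Big(\frac1n\|c^{-1}\tau_{-j}u-u^\dagger\|_1+\|c\,\tau_jh-h^\dagger\|_1\Big).$$

The AM algorithm uses a fixed window $W$ of $K$ consecutive points; see Table 1.

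| Given $h^0$ supported in $W$, for $k=0,1,\dots$ |
|---|
| choose $u^k\in\arg\min_u f(u,h^k)$ |
| choose $h^{k+1}\in\arg\min_{\operatorname{supp}h\subset W}f(u^k,h)$ |

TABLE 1. *The AM algorithm, minimizing in $u$ first.*

## 3. Analysis of the TV model and of the AM algorithm

This section has three aims:

1. to identify the global minimizers of the TV model;
2. to determine where AM goes when it starts near them;
3. to state the limitations of the analysis.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Put $Q=B^C$ and assume $n\ge Q$. Then, with probability at least $1-1/n$, the inequality*

$$TV(u)TV(h)\ \ge\ TV(u^\dagger)TV(h^\dagger)+\frac nQ\min\{d(u,h),1\}-Q\,\|h\star u-z^\dagger\|_1\tag{2}$$

*holds for every monotone $h^\dagger$, every signal $u$ and every $h\in\mathcal H_K$.*

*Proof.* See the appendix. □

Since $B\ge2\log_2n$, a large $C$ forces $n$ and $B$ to exceed any given absolute constant. We use this throughout, and $O(\cdot)$ hides only absolute constants. For the rest of this section we work on the event constructed in the appendix. On it we also have

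$$\frac n{2B}\le\|X\|_1\le0.7n,\qquad |\langle\operatorname{sign}X,\tau_jX\rangle|\le n^{2/3}\quad(j\ne0).\tag{3}$$

**COROLLARY 3.2.** *Let $h^\dagger$ be monotone and let $\alpha_1,\alpha_2>0$.*

1. **(Exact Recovery)** *The minimizers of $\alpha_1TV(u)+\alpha_2TV(h)$ subject to $h\star u=z^\dagger$ and $h\in\mathcal H_K$ are the pairs $(c\tau_ju^\dagger,c^{-1}\tau_{-j}h^\dagger)$ with $c^2=2\alpha_2/(\alpha_1\|X\|_1)$. Thus both magnitude and phase are recovered, up to scale and shift.*
2. **(Stability)** *Let $\|\eta\|_2\le\sigma\sqrt n$ and $\alpha=(2\alpha_1\alpha_2/\|X\|_1)^{1/2}$. Let $f^\dagger$ be the value of $f$ at the pairs in part 1. If $h\in\mathcal H_K$ and $f(u,h)\le f^\dagger+\zeta\alpha n$ with $\zeta\geq 0$, then*
$$\min\{d(u,h),1\}\le Q^4(\zeta+\alpha+\sigma^2/\alpha).$$
*In particular, for $\alpha=\sigma<1/(2Q^4)$, every global minimizer of $f$ over $h\in\mathcal H_K$ has error at most $2Q^4\sigma$.*

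*Proof.* Part 1 follows from (2) and the arithmetic–geometric mean inequality.

The substitution $(u,h)\mapsto(cu,h/c)$ changes the ratio of the weights but not their product. For part 2 we may therefore assume

$$\alpha_1=\alpha,\qquad\alpha_2=\alpha\|X\|_1/2 .\tag{4}$$

Put $y=h\star u-z^\dagger$ and $d_1=\min\{d,1\}$. For $0\le s\le1$ and $t\ge0$ we have $\sqrt{(1+s-t)_+}\ge1+s/3-t$. Hence (2) and the arithmetic–geometric mean inequality give

$$\alpha_1TV(u)+\alpha_2TV(h)\ge2\alpha\|X\|_1+\frac{\alpha nd_1}{3Q}-\alpha Q\sqrt n\,\|y\|_2 .\tag{5}$$

Also $\|y-\eta\|_2^2\ge\frac12\|y\|_2^2-\sigma^2n$. Minimizing over $\|y\|_2$, we obtain

$$f(u,h)\ge2\alpha\|X\|_1+\frac{\alpha nd_1}{3Q}-\sigma^2n-\tfrac12\alpha^2Q^2n.$$

Comparison with $f^\dagger\le2\alpha\|X\|_1+\sigma^2n$ finishes the proof. □

With $H^1$ penalties, AM retains a phase error in the initial guess however small that error is [4]. With TV it does not. We state this for the weights (4). For other weights, $h^0$ should be compared with the corresponding multiple of $h^\dagger$.

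**THEOREM 3.3.** *Let $h^\dagger$ be monotone, supported in $W$ and invertible on $\mathbb Z_n$. Put $\kappa=\max\{1,\|(h^\dagger)^{-1}\|_1\}$. Assume (4), $\|\eta\|_2\le\sigma\sqrt n$, and*

$$\|h^0-h^\dagger\|_1+\alpha+\sigma^2/\alpha\le\kappa^{-2}Q^{-7}.$$

*Then the AM iterates are bounded, and every limit point $(u,h)$ of $(u^k,h^k)$ satisfies*

$$d(u,h)\le Q^4(\alpha+\sigma^2/\alpha).$$

*Proof.* We use the principle that sharp growth excludes nearby stationary points; compare [5].

*Step 1: the iterates stay near the true pair.* Put $\epsilon_0=\|h^0-h^\dagger\|_1$. By a Neumann series, $\|(h^0)^{-1}\|_1\le2\kappa$. Thus $\tilde u=(h^0)^{-1}\star z^\dagger$ has $TV(\tilde u)\le(1+2\kappa\epsilon_0)\|X\|_1$, and

$$f(u^0,h^0)\le f(\tilde u,h^0)\le f^\dagger+3\kappa\epsilon_0\alpha n .$$

AM never increases $f$. By Corollary 3.2, all pairs $(u^k,h^k)$ and $(u^k,h^{k+1})$, and all their limit points, have $d\le3\kappa^{-1}Q^{-3}$. Write such a pair as

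$$u=c\tau_j(u^\dagger+u'),\qquad h=c^{-1}\tau_{-j}(h^\dagger+h'),\qquad \|u'\|_1/n+\|h'\|_1\le2d .$$

Its two penalties add up to $\alpha\|X\|_1(|c|+|c|^{-1})(1+O(Bd))$. They also add up to at most $f\le3\alpha\|X\|_1$. Hence $\frac13\le|c|\le3$, and the iterates are bounded.

Two pairs that share $u$ have the same $j$, by (3). Two pairs that share $h$ also have the same $j$. Indeed, $\nu^\dagger(0)=1$ and $\nu^\dagger$ vanishes outside $[0,K]$, so no nontrivial shift of $\nu^\dagger$ is close to a multiple of $\nu^\dagger$ with factor between $\frac19$ and $9$ in modulus. Since $h^0$ is close to $h^\dagger$, we have $j=0$ for all iterates and limit points.

*Step 2: optimality of a limit point.* Let $(u,h)$ be a limit point. For all admissible $\tilde u$ and $\tilde h$, both $f(\tilde u,h^k)$ and $f(u^k,\tilde h)$ are at least $\lim_k f(u^k,h^k)=f(u,h)$. So $(u,h)$ minimizes $f$ in each variable separately.

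Put $R=h\star u-z$. Optimality in $u$ gives $\|\check h\star R\|_\infty\le\alpha$, whence $\|R\|_\infty\le6\kappa\alpha$. Optimality under scaling of each variable gives

$$\alpha_1TV(u)=-2\langle R,h\star u\rangle=\alpha_2TV(h).$$

Therefore $c^2=1+O(Bd)$, and $|c|+|c|^{-1}=2+O(B^2d^2)$.

*Step 3: the error bound.* Test the two subgradient inequalities at $cu^\dagger$ and $h^\dagger/c$, and add them. With $y=h\star u-z^\dagger$, this gives

$$\begin{aligned}\alpha_1TV(u)+\alpha_2TV(h)&\le\alpha\|X\|_1(|c|+|c|^{-1})-2\langle R,\;y+u'\star h'\rangle\\&\le2\alpha\|X\|_1-\|y\|_2^2+\sigma^2n+O\big((\kappa+B^2)\alpha nd^2\big).\end{aligned}$$

Comparing with (5), we find

$$\frac d{3Q}\le\frac{\alpha Q^2}4+\frac{\sigma^2}\alpha+O\big((\kappa+B^2)d^2\big).$$

By Step 1 the last term is at most $d/(6Q)$, and the claim follows. □

These results have the following limitations.

1. Some restriction on the blur is necessary. Let $k$ be the uniform blur of length $L\ge2$, and let $h^\dagger=k\star k$, so that $TV(h^\dagger)=2L$. For every signal, the false pair $(k\star u^\dagger,k)$ has product at most $2L\|X\|_1$. A triangular blur is therefore never the unique minimizer.
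2. The exponent $C$ produced by the proof is very large. Theorem 3.1 is an asymptotic statement, which for a fixed law of $\xi$ covers $K$ up to a small power of $n$.
3. Theorem 3.3 is local. It does not cover the start $u^0=z$ used in [4]. The uniform blur of length $L\geq2$ is invertible when $\gcd(L,n)=1$, but then $\kappa$ grows with $n$.

## 4. Two-dimensional images

In the continuum no randomness is needed. For $u\in BV(\mathbb R^2)$, let $TV(u)=|Du|(\mathbb R^2)$ be the isotropic total variation. A straight motion is given by a unit vector $e$ and a profile $h\in BV(\mathbb R)$. Functions in $BV$ are integrable. We set

$$(h\star_eu)(x)=\int h(t)\,u(x-te)\,dt,\qquad TV(h)=|Dh|(\mathbb R).$$

Thus the blur is penalized by its variation along its own line. We identify $(e,h)$ with $(-e,\check h)$.

Let $u^\dagger\in BV(\mathbb R^2)$ be nonzero and compactly supported. We call it a *cartoon in general position* for the direction $e^\dagger$ if $Du^\dagger$ is concentrated on a Borel set $\Gamma$, with unit normal $\mathbf n$, such that:

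- (i) $\Gamma$ is contained in countably many Lipschitz graphs over the line perpendicular to $e^\dagger$;
- (ii) $\Gamma\cap(\Gamma+te^\dagger)$ has zero length for every $t\ne0$;
- (iii) $\int_\Gamma|\mathbf n\cdot e^\dagger|^{-1}\,d|Du^\dagger|=\infty$.

Condition (iii) holds as soon as one $C^2$ edge of constant nonzero contrast is tangent to the motion. For example, any nonzero finite linear combination of indicators of discs with distinct radii satisfies (i)–(iii) for every direction. The discs may overlap, and may be much smaller than the blur.

**THEOREM 4.1.** *Let $u^\dagger$ be a cartoon in general position for $e^\dagger$. Let $0\ne h^\dagger\in BV(\mathbb R)$ increase only by jumps, meaning that $(Dh^\dagger)^+$ is purely atomic. If $u\in BV(\mathbb R^2)$ and $h\in BV(\mathbb R)$ satisfy $h\star_eu=h^\dagger\star_{e^\dagger}u^\dagger$, then $e=\pm e^\dagger$ and*

$$TV(u)TV(h)\ge TV(u^\dagger)TV(h^\dagger).$$

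*In each of the following cases, equality holds only for the true pair, up to scale and a shift along $e^\dagger$:*

1. **(Monotone Motion)** *$h^\dagger$ vanishes for $t<0$ and is nonincreasing for $t>0$.*
2. **(Coded Exposure)** *$h^\dagger$ is a step function with finitely many jumps, whose pairwise distances are distinct.*

*Proof.* We use two standard facts [1, Chapter 3]. The derivative of a $BV$ function vanishes on sets of zero length. On a rectifiable set it equals the jump times the normal times arc length.

Let $z$ be the common blurred image, and put $\nu=Dh$ and $\nu^\dagger=Dh^\dagger$. Then $\partial_ez=\int u(\cdot-te)\,d\nu(t)$ belongs to $BV$, and likewise $\partial_{e^\dagger}z\in BV$.

By (i), every line parallel to $e^\dagger$ meets $\Gamma$ in a countable set. By Fubini's theorem, convolution along $e^\dagger$ with a nonatomic measure therefore puts no mass on any translate of $\Gamma$. Together with (ii), this gives

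$$D(\partial_{e^\dagger}z)(A+se^\dagger)=\nu^\dagger(\{s\})\,Du^\dagger(A)\qquad(A\subset\Gamma\text{ Borel},\ s\in\mathbb R).\tag{6}$$

*The direction.* Suppose $e\ne\pm e^\dagger$. Then $\nabla z\in BV$. Choose $s$ with $\nu^\dagger(\{s\})>0$. Since $D^2z$ is symmetric, on $\Gamma+se^\dagger$ it equals $\phi\,\mathbf n\otimes\mathbf n$ times arc length, with $\phi$ integrable. By (6), $|\phi|\,|\mathbf n\cdot e^\dagger|$ is $\nu^\dagger(\{s\})$ times the size of the jump of $u^\dagger$. This contradicts (iii). So we may take $e=e^\dagger$.

*The inequality.* Computing the left side of (6) from $(u,h)$ gives

$$\sum_t\nu(\{t\})\,Du\big(A+(s-t)e\big)=\nu^\dagger(\{s\})\,Du^\dagger(A).\tag{7}$$

Write $Du^\dagger=\pi|Du^\dagger|$, and define

$$m(t)=\frac1{TV(u^\dagger)}\int_{\Gamma+te}\pi(x-te)\cdot dDu(x).$$

By (ii), the sets $\Gamma+te$ are essentially disjoint, so

$$TV(u^\dagger)\sum_t|m(t)|\le TV(u).$$

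By (7), $\sum_tm(t)\nu(\{s-t\})=\nu^\dagger(\{s\})$ for every $s$. The positive and negative parts of $\nu$ both have mass $T=TV(h)/2$. Hence

$$\tfrac12TV(h^\dagger)=\sum_s\nu^\dagger(\{s\})^+\le T\sum_t|m(t)| ,$$

which proves the inequality.

*Equality.* We first show that $m$ has only one nonzero value.

In case 1, equality at $s=0$ forces $\nu(\{-t\})=T\operatorname{sign}m(t)$ whenever $m(t)\neq0$. Suppose this occurs at two points $t_1\ne t_2$. Then $\nu$ and $m$ have exactly two atoms each, so $\nu^\dagger$ has atoms at both $t_1-t_2$ and $t_2-t_1$. This is impossible, because $\nu^\dagger$ lives on $[0,\infty)$.

In case 2, equality forces $\nu$ to be atomic and $m\star\nu$ to have no cancellation. The atoms of $\nu^\dagger$ are then all the sums of an atom of $m$ and an atom of $\nu$. Since $\nu$ has at least two atoms, two atoms of $m$ would produce a repeated distance.

After a shift, $m$ is thus supported at $0$, and equality forces $Du$ to be concentrated on $\Gamma$. Now (7) gives $u=cu^\dagger$. The Fourier transform of $u^\dagger$ is analytic, hence nonzero almost everywhere, so $h=h^\dagger/c$. □

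## 5. Appendix: Proof of Theorem 3.1

We first show that a nearly optimal kernel is close to the true one (Lemma 5.5). We then prove sharp growth near the true kernel (Lemma 5.6). Four preliminary lemmas are needed.

A *statistic of range* $P\ge1$ is a vector $\psi(i)=F\big((X(i-l))_{|l|\le P}\big)$, where $F$ is Borel and $|F|\le1$. Put

$$\bar\psi=\mathbb EF\big((\xi(-l))_l\big),\qquad b(j)=\mathbb E\big[F\big((\xi(-l))_l\big)\,\xi(-j)\big].$$

Note that $b(j)=0$ for $|j|>P$.

**LEMMA 5.1.** *Let $B\le n^{1/20}$. Fix at most $e^{10B}$ deterministic pairs $(F,g)$, where $g$ is a filter and $F$ has range $P\le n^{1/20}$. With probability at least $1-1/n$, every pair satisfies, for all vectors $\lambda$ and $k$,*

$$|\langle\psi-\bar\psi,g\star\lambda\rangle|\le B\sqrt P\,\|g\|_2\|\lambda\|_1,\tag{8}$$

$$|\langle\psi,k\star X\rangle-n\langle k,b\rangle|\le n^{2/3}\|k\|_1 .\tag{9}$$

*Proof.* It suffices to let $\lambda$ and $k$ be shifted impulses. We use Janson's inequality [8, Theorem 2.1]. If $|Y_i|\le a_i$ and the $Y_i$ have a dependency graph with chromatic number at most $\chi$, then

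$$\mathbb P\Big(\Big|\sum(Y_i-\mathbb EY_i)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\chi\sum a_i^2}\Big).$$

First replace $X$ by $\xi$. For (8) we may take $\chi=5P$, and half of the stated bound fails with probability at most $2e^{-B^2/40}$.

For (9), clip the factor $\xi(i-j)$ at $\pm B$. This changes each mean by at most $2Be^{-B}\le1/n$. With $\chi=11P$, a deviation of $n^{2/3}/2$ has probability at most $2e^{-B^2/88}$.

Except with probability $2ne^{-B}+2e^{-B^2/2}$, no clipping occurs and $|\sum_i\xi(i)|\le B^2\sqrt n$. A union bound over pairs and shifts leaves a total failure probability below $1/n$.

Finally, $X=\xi-(\sum_i\xi(i))\delta$. Passing from $\xi$ to $X$ changes at most $3P$ values of $\psi$. This adds at most $2\sqrt{3P}\|g\|_2$ in (8) and $6PB+B^2\sqrt n$ in (9), which the remaining slack absorbs. □

Let $\mathcal N$ be the set of sequences $\nu$ supported in $[0,K]$ with $\sum\nu=0$ and $\|\nu\|_1=2$. The next lemma is a robust finite form of the inequality $\mathcal M(h)\le TV(h)/2$.

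**LEMMA 5.2.** *Let $\nu\in\mathcal N$, $P\ge K$ and $\gamma P^2\le1$. Suppose that $|(\nu\star m-\nu^\dagger)(i)|\le\gamma$ for $|i|\le P$. Then the restriction $m_P$ of $m$ to $[-2P,2P]$ satisfies*

$$\|m_P\|_2\ge(1-\gamma P^2)(2P)^{-K/(2P)} .$$

*Proof.* For $0\le i,j<P$ and $-K\le l<P$, form the matrices

$$T=(\nu^\dagger(i-j)),\qquad A=(\nu(i-l)),\qquad Z=(m(l-j)).$$

The matrix $T$ is unit lower triangular. The entries of $T^{-1}$ are values of $\sum_{k\ge0}p^{\star k}$. They lie in $[0,1]$, because a strictly increasing random walk visits each point at most once.

The entries of $AZ-T$ are bounded by $\gamma$. So every eigenvalue of $T^{-1}AZ$ has modulus at least $1-\gamma P^2$, and $|\det AZ|\ge(1-\gamma P^2)^P$.

Every $P\times P$ minor of $A$ has modulus at most $1$. This is Schinzel's inequality [15], and we recall the reason. In each row the positive entries sum to at most $1$, and the negative entries sum to at least $-1$. The row is therefore a convex combination of $\{0,\pm1\}$-vectors with at most one $+1$ and at most one $-1$. Matrices with such rows have determinant $0$ or $\pm1$, and the determinant is linear in each row.

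The Cauchy–Binet, Cauchy–Schwarz and Hadamard inequalities now give

$$|\det AZ|\le\binom{P+K}{K}^{1/2}(\det Z^TZ)^{1/2}\le(2P)^{K/2}\|m_P\|_2^P.\qquad\square$$

The third lemma is a standard estimate of the kind used in minimum entropy deconvolution [7, 16].

**LEMMA 5.3.** *For every finitely supported $m\ne0$,*

$$\mathbb E\Big|\sum_jm(j)\xi(j)\Big|\ge a\|m\|_2\Big(1+\frac{1-\theta}2\Big(1-\frac{\|m\|_\infty^2}{\|m\|_2^2}\Big)\Big).$$

*Proof.* Let $\|m\|_2=1$, and put $V=\sum_jm(j)^2\,1_{\{\xi(j)\ne0\}}\in[0,1]$. Integrate the Gaussian factors, and then apply Jensen's inequality conditionally on the support of $\xi$. This shows that the left side is at least $(a/\theta)\,\mathbb E\sqrt V$. Now use

$$\sqrt V\ge V+\tfrac12V(1-V),\qquad \mathbb EV=\theta,\qquad \mathbb E[V(1-V)]=\theta(1-\theta)\big(1-\|m\|_4^4\big),$$

together with $\|m\|_4^4\le\|m\|_\infty^2$. □

Although $\nu^\dagger$ has spectral zeros, it has a useful approximate inverse.

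**LEMMA 5.4.** *Put $v_N=\sum_{k=0}^{N-1}(1-k/N)p^{\star k}$ and $q_N=\frac1N\sum_{k=1}^Np^{\star k}$. Then $v_N\star\nu^\dagger=\delta-q_N$, and*

$$0\le v_N\le1,\quad\|v_N\|_1\le N,\quad q_N(0)=0,\quad0\le q_N\le1/N,\quad\|q_N\|_2\le N^{-1/2}.$$

*Proof.* The identity follows by telescoping. The bounds follow from $\sum_kp^{\star k}\le1$ and $\|p^{\star k}\|_1=1$. □

**The good event.** Set

$$P=B^{150},\qquad M=P^{21},\qquad\varepsilon=M^{-3},$$

and take $C$ so large that $n\ge M^9$. Then $n^{2/3}\le\varepsilon n$, and all filters below have support much shorter than $n$.

Choose $1/n$-nets, in $\ell^1$, of $\mathcal N$ and of the set of all $\nu^\dagger$. Each has at most $(5n)^{K+1}$ points. We apply Lemma 5.1 to the pairs $(F,g)$ that occur in the next two proofs, with $\nu$ and $\nu^\dagger$ running over these nets. There are fewer than $e^{10B}$ such pairs.

The statistic $s=\operatorname{sign}X$ has mean $0$ and $b=a\delta$. Hence (9) gives $|\,\|X\|_1-na|\le n^{2/3}$, and also (3).

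Moving $p$ by $1/n$ moves $q_N$ by at most $N/n$ in $\ell^1$. So for $N=B^5$ and $N=B^{24}$, inequality (8) with $g=q_N$ holds for *every* monotone $h^\dagger$, with $\|g\|_2$ replaced by $2N^{-1/2}$.

From now on the argument is deterministic. Given $\mu$ and $\nu$, we write

$$e=\nu\star\mu-\nu^\dagger\star X .$$

**LEMMA 5.5.** *Let $\nu\in\mathcal N$, $\|\mu\|_1\le\|X\|_1+\varepsilon n$ and $\|e\|_1\le\varepsilon n$. Then, for some sign and some $j$, the sequence $\pm\tau_j\nu$ is supported in $[-K,K]$ and*

$$\|\pm\tau_j\nu-\nu^\dagger\|_1\le B^{-35}.$$

*Proof.* Replace $\nu$ and $\nu^\dagger$ by nearest net points. Since $\|\mu\|_1\le n$, we still have $\|e\|_1\le2\varepsilon n$.

Use $M$ steps of Landweber's iteration to invert $\nu$ approximately:

$$r=(\delta-\tfrac14\check\nu\star\nu)^{\star M},\qquad w=\tfrac14\check\nu\star\sum_{k<M}(\delta-\tfrac14\check\nu\star\nu)^{\star k}.$$

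Then $w\star\nu=\delta-r$, and $\hat r=(1-|\hat\nu|^2/4)^M\in[0,1]$. With $\beta=r(0)$, this gives

$$\|r\|_\infty\le\beta,\qquad\|r\|_2^2\le\beta\le1,\qquad\|r\star\nu\|_2\le\sup_{x\geq0}xe^{-Mx^2/4}\le M^{-1/2}.$$

Both $r$ and $w$ are supported in $[-MK,MK]$, and $|\hat w|\le M/2$. By the Cauchy–Schwarz inequality, $\|r\|_1\le M$ and $\|w\|_1\le M^2$.

*Step 1: $\beta$ is small.* Let $N=P^7$ and $g=r\star v_N$, so that $\|g\|_1\le M^2$. Pair the identity

$$g\star\nu\star\mu=g\star\nu^\dagger\star X+g\star e$$

with $s$. By (8), the left side contributes at most $BNM^{-1/2}n=BP^{-7/2}n$. Next,

$$(g\star\nu^\dagger)(0)=\beta-(r\star q_N)(0)\ge\beta-P^{-7/2}.$$

So by (9) the right side contributes at least $na(\beta-P^{-7/2})-O(n/M)$. As $a\ge1/B$, we conclude that $\beta\le P^{-3}$.

*Step 2: the determinant bound.* Put $m=w\star\nu^\dagger$. Then

$$\|\nu\star m-\nu^\dagger\|_\infty=\|r\star\nu^\dagger\|_\infty\le2P^{-3}.\tag{10}$$

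Lemma 5.2 gives $\|m_P\|_2\ge1-P^{-1/2}$.

*Step 3: $m_P$ is nearly an impulse.* The statistic $\psi=\operatorname{sign}(m_P\star X)$ has range $2P$ and mean $0$. Its vector $b$ satisfies $\langle m,b\rangle=\mathbb E|(m_P\star\xi)(0)|$. Pair $\psi$ with

$$\mu=m\star X+r\star\mu+w\star e .$$

Using (8), (9) and Step 1, we get

$$na+2\varepsilon n\ge\|\mu\|_1\ge n\,\mathbb E|(m_P\star\xi)(0)|-\sqrt2\,Bn/P-O(n/M).$$

Hence $\mathbb E|(m_P\star\xi)(0)|\le a(1+P^{-1/2})$. Lemma 5.3 and Step 2 now imply

$$\|m_P\|_2=1+O(P^{-1/2}),\qquad 1-\|m_P\|_\infty^2/\|m_P\|_2^2=O(BP^{-1/2}).$$

So for some sign and some $j$,

$$\|m_P\mp\tau_j\delta\|_2=O(B^{1/2}P^{-1/4})=O(B^{-37}).$$

On $[-P,P]$ we have $\nu\star m=\nu\star m_P$. By (10), $\pm\tau_j\nu-\nu^\dagger$ is therefore $O(B^{-37})$ at each point of that interval. In particular $\tau_j\nu(0)\ne0$, so $-K\le j\le0$. Sum over $[-K,K]$ and undo the passage to the nets. □

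**LEMMA 5.6.** *Let $\nu$ be supported in $[-K,K]$, with $\sum\nu=0$ and $\|\nu-\nu^\dagger\|_1\le B^{-35}$. Let $\|\mu\|_1\le n$. After replacing $(\mu,\nu)$ by $(\mu/c,c\nu)$ for a suitable $c>0$, we have $\|\nu-\nu^\dagger\|_1\le B^{-34}$ and*

$$\tfrac12\|\mu\|_1\|\nu\|_1\ge\|X\|_1+B^{-10}Y-2B^{24}\|e\|_1,$$

*where $Y=\|\mu-X\|_1+n\|\nu-\nu^\dagger\|_1$.*

*Proof.* Let $N=B^{24}$, $v=v_N$ and $q=q_N$. Since $0\le v\le1$ and $(v\star\nu^\dagger)(0)=1$, the number $(v\star\nu)(0)$ is within $B^{-35}$ of $1$. Rescale so that it equals $1$. Then

$$1=\sum_jv(j)\nu(-j)\le\sum_j\nu(j)^+=\tfrac12\|\nu\|_1 .\tag{11}$$

Put $\lambda=\mu-X$ and $\varphi=\nu-\nu^\dagger$. We have $\|\varphi\|_1\le B^{-34}$, $\|\mu\|_1\le2n$, and

$$\nu^\dagger\star\lambda=e-\varphi\star\mu .\tag{12}$$

Let $S$ be the support of $X$, and put $\Lambda=\sum_{i\notin S}|\lambda(i)|$. We will show that $\Lambda$ controls both $\lambda$ and $\varphi$.

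*Step 1: control of $\lambda$.* With $N_1=B^5$, Lemma 5.4 gives

$$\lambda=q_{N_1}\star\lambda+v_{N_1}\star\nu^\dagger\star\lambda.$$

The statistic $1_S$ has range $1$ and mean $\theta$. By (8),

$$\langle1_S,q_{N_1}\star|\lambda|\rangle\le(\theta+2B^{-3/2})\|\lambda\|_1\le\tfrac12(1+\theta)\|\lambda\|_1.$$

Hence $\frac12(1-\theta)\|\lambda\|_1\le\Lambda+B^5\|\nu^\dagger\star\lambda\|_1$. With (12), this yields

$$\|\lambda\|_1\le B^7(\Lambda+\|e\|_1+n\|\varphi\|_1).\tag{13}$$

*Step 2: testing $\lambda$.* Put $\rho=v\star\varphi$. Our normalization gives $\rho(0)=0$, and $\|\rho\|_1\le N\|\varphi\|_1\le B^{-10}$. By Lemma 5.4 and (12),

$$\lambda=-\rho\star X+q\star\lambda-\rho\star\lambda+v\star e .$$

We pair this identity with statistics $\psi$ of range $K$ and mean $0$. By (8) and (9),

$$\begin{aligned}|\langle\psi,\lambda\rangle+n\langle\rho,b\rangle|&\le n^{2/3}N\|\varphi\|_1+\big(2B\sqrt K\,N^{-1/2}+B^{-10}\big)\|\lambda\|_1+N\|e\|_1\\&\le\Delta:=2B^{-10}Y+N\|e\|_1 .\end{aligned}$$

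For $\psi=s$ we have $b=a\delta$, so

$$|\langle s,\lambda\rangle|\le\Delta .\tag{14}$$

For $0<|j|\le K$, take $\psi(i)=1_{\{X(i)=0\}}\operatorname{sign}X(i-j)$. This statistic vanishes on $S$, and its vector is $b=a(1-\theta)\tau_j\delta$. Thus

$$na(1-\theta)|\rho(j)|\le\Lambda+\Delta .$$

*Step 3: control of $\varphi$.* We have $\varphi=\nu^\dagger\star\rho+q\star\varphi$. The $\ell^1$ norm of $q\star\varphi$ on $[-K,K]$ is at most $(2K+1)\|\varphi\|_1/N\le\frac12\|\varphi\|_1$.

The sequence $\rho$ vanishes to the left of $-K$, and $\nu^\dagger$ vanishes to the left of $0$. So on $[-K,K]$ the convolution $\nu^\dagger\star\rho$ involves only the values $\rho(j)$ with $|j|\le K$. Therefore

$$n\|\varphi\|_1\le4n\sum_{|j|\le K}|\rho(j)|\le\frac{8K}{a(1-\theta)}(\Lambda+\Delta)\le B(\Lambda+\Delta).$$

Together with (13), this gives $Y\le B^9(\Lambda+\Delta)$.

Finally, by convexity of the absolute value and (14),

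$$\|\mu\|_1-\|X\|_1\ge\Lambda+\langle s,\lambda\rangle\ge\Lambda-\Delta\ge B^{-9}Y-2\Delta\ge B^{-10}Y-2N\|e\|_1 .$$

Combining this with (11) proves the lemma. □

**Proof of Theorem 3.1.** Put $E=\|h\star u-z^\dagger\|_1$, $\mu=Du$ and $\nu=Dh$. Then $e=D^2(h\star u-z^\dagger)$, so $\|e\|_1\le4E$. Take $C$ so large that $Q\ge12/\varepsilon$.

*Case (i): $TV(u)TV(h)\ge2\|X\|_1+\varepsilon n$.* Then (2) is immediate.

*Case (ii): $E\ge\varepsilon n/4$.* Then the right side of (2) is negative.

*Case (iii): neither holds.* Here $h\neq0$. Otherwise Lemma 5.6, applied to the pair $(0,\nu^\dagger)$, would give $\|X\|_1\le2B^{24}\varepsilon n$, contrary to (3).

Inequality (2) is invariant under shift and scale, so we may assume $\nu\in\mathcal N$. Lemmas 5.5 and 5.6 now apply in turn. After a further shift and rescaling, they give

$$TV(u)TV(h)\ge2\|X\|_1+2B^{-10}Y-16B^{24}E,\qquad\|\varphi\|_1\le B^{-34},\tag{15}$$

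where $\varphi=\nu-\nu^\dagger$ is supported in $[-K,K]$.

It remains to bound $d$ in terms of $Y$ and $E$. Summing $\varphi$ gives $\|h-h^\dagger\|_1\le B\|\varphi\|_1$. Let $H=\sum h^\dagger\in[1,K]$, and rescale by a factor $1+O(B\|\varphi\|_1)$ so that $\sum h=H$. With $Y$ and $\varphi$ keeping their previous values, the rescaled pair satisfies

$$\|h-h^\dagger\|_1=O(B^2\|\varphi\|_1),\qquad\|\mu-X\|_1=O(BY).$$

Let $k$ and $k^\dagger$ be the sequences supported in $[-K,K]$ with $Dk=H\delta-h$ and $Dk^\dagger=H\delta-h^\dagger$. Then $\|k\|_1\le B^2$ and $\|k-k^\dagger\|_1\le B\|h-h^\dagger\|_1$. Moreover,

$$H(u-u^\dagger)=(h\star u-z^\dagger)+k\star(\mu-X)+(k-k^\dagger)\star X .$$

It follows that $n\,d(u,h)\le E+B^4Y$. Substituting this into (15) proves (2). □
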